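\documentclass[pra,onecolumn,preprint]{revtex4}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{float}
\usepackage{algorithm,algpseudocode}

\newcommand{\ket}[1]{\left|{#1}\right\rangle}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\emp}[1]{\Vert{#1}\Vert_{\rm emp}}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tOrd}[1]{\widetilde{\mathcal{O}}\left(#1\right)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{A short proof of the quantum speedup for structure learning of Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhao, Yang and Rebentrost showed that a quantum computer can recover the graph of a bounded-degree $r$-wise Markov random field (MRF) on $n$ variables from logarithmically many samples, with a polynomial speedup in $n$. We give a short, self-contained proof of their theorem. The algorithm fits the local field of each vertex one monomial at a time, finding each monomial by Grover search, and reads the neighbors off the first derivatives of the fit. The only outside results used are Hoeffding's inequality and quantum search. The proof keeps the sample bound, needs no bound on the degree, and gives a run time whose dependence on $n$ is $\widetilde{\mathcal O}(\sqrt{n^{r+1}})$.
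\end{abstract}

\maketitle

\section{Introduction}

Quantum search locates a marked item among $N$ candidates with $\mathcal O(\sqrt N)$ tests \cite{grover,bbht}. It is easiest to exploit in a classical algorithm that keeps little information between steps and spends its time looking for one good candidate. The Frank--Wolfe method \cite{fw,jaggi} over a $1$-norm ball is such an algorithm. Chen and de Wolf \cite{cdw} combined it with quantum minimum finding to speed up Lasso regression.

A binary $r$-wise Markov random field (MRF) is a distribution on $\{-1,1\}^n$ proportional to $e^{p(z)}$, where $p$ is a polynomial of degree at most $r$. Two variables are neighbors if they occur together in a monomial of $p$, and structure learning asks for the resulting graph, given samples. Klivans and Meka \cite{km} solved this problem with about $\log n$ samples and time about $n^r$, using a multiplicative weights method called the Sparsitron. Other approaches use greedy selection by mutual information \cite{hkm} or logistic regression at each vertex \cite{rwl,wsd,zkkw}.

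A quantum Sparsitron was constructed in Ref.~\cite{qsparsitron}. Building on it, Zhao, Yang and Rebentrost proved the following \cite[Theorem 7]{zyr}. Consider an $\eta$-identifiable MRF of width at most $\lambda$ (Definition \ref{def:mrf}) whose graph has degree at most $d$. Let $\mu=\min\{2^d-1,d^{r-1}\}$ and $\rho\in(0,1/2)$. For suitable
\begin{equation}\label{eq:TM}
T\in e^{\Ord r}e^{\Ord{\lambda r}}\,\frac{\log(nr/\rho\eta)}{\eta^4},
\qquad
M\in e^{\Ord r}e^{\Ord{\lambda r}}\,\frac{\log(T/\rho)}{\eta^4},
\end{equation}
the graph can be recovered with probability $1-\rho$, from quantum access to $T+M$ samples, in time
\begin{equation}\label{eq:old}
\tOrd{n\mu+\left(TM/\eta^2+\sqrt\mu\right)T\sqrt{n^{r+1}}\log(1/\rho)}.
\end{equation}
Their algorithm calls the quantum Sparsitron once for each monomial size. It records the monomials found so far in a sorted quantum RAM with set membership queries, and extracts new ones by quantum counting and search. A quantum version of the greedy method was proposed later \cite{zwl}. The sample bound of that method \cite{hkm} is doubly exponential in $d$, so it does not give this theorem.

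Here we prove the theorem by a shorter route, which also strengthens it.

\begin{theorem}[Quantum MRF structure learning (informal)]
Fix $r$, $\lambda$ and $\eta$. Whatever its degree, the graph of an $r$-wise MRF can be recovered with high probability from quantum access to $\Ord{\log n}$ samples in time $\widetilde{\mathcal O}(\sqrt{n^{r+1}})$.
\end{theorem}

Theorem \ref{thm:main} is the precise version. Three choices make its proof short.
\begin{enumerate}
\item The fitted polynomial has few terms and is stored classically. The only quantum step is a search with a deterministic test, so we need no quantum Sparsitron, amplitude estimation or quantum data structure.
\item We test variables rather than monomials. One fit per vertex then suffices. There is no induction over monomial sizes and no list of maximal monomials, which is where $d$ entered.
\item Samples enter through a single event: the residuals of the true model are almost orthogonal to all low-degree monomials. This event gives both the accuracy of the fit and the correctness of the test, each in a few lines. We never pass from sample averages back to the distribution, so no generalization bound is needed.
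\end{enumerate}

Several ingredients come from earlier work. The quantum selection of a Frank--Wolfe step is the idea of Ref.~\cite{cdw}. Zhang, Kamath, Kulkarni and Wu \cite{zkkw}, following Ref.~\cite{wsd}, used Frank--Wolfe on the logistic loss to learn MRFs privately; their analysis rests on a generalization bound and on structural lemmas of Ref.~\cite{km}. Combining a small gradient at the true parameter with curvature of the loss is standard, see for example Ref.~\cite{rwl}. Klivans and Meka \cite{km} already evaluate derivatives of the fit on samples, and our Lemma \ref{lem:derivative} is an empirical mean-square substitute for their anti-concentration lemma. Mixed second derivatives of $p$ serve as witnesses for edges in Ref.~\cite{gmm}. That approximately correct one-variable conditionals suffice for learning is the theme of Ref.~\cite{jlmv}. Our contribution is the short analysis of Sec.~\ref{sec:classical}, which reduces the whole theorem to quantum search.

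Section \ref{sec:prelim} fixes notation. Section \ref{sec:classical} gives the algorithm and proves it correct. Section \ref{sec:quantum} implements its search step on a quantum computer, and Sec.~\ref{sec:discussion} concludes. The two outside results are stated in the Appendix.

\section{Notations and preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$ and $2\le r\le n$. A polynomial is a function $g(z)=\sum_{I\subseteq[n]}\widehat g(I)z_I$ on $\{-1,1\}^n$, where $z_I=\prod_{i\in I}z_i$ and $z_\emptyset=1$. Its monomials are the sets $I$ with $\widehat g(I)\neq0$, and a monomial is maximal if no other one contains it. The norm $\Vert g\Vert_1=\sum_I|\widehat g(I)|$ satisfies $|g(z)|\le\Vert g\Vert_1$ and $\Vert gh\Vert_1\le\Vert g\Vert_1\Vert h\Vert_1$. For $v\in[n]$ we can write uniquely $g=a+z_vb$ with $a$ and $b$ free of $z_v$. We put $\partial_vg=b$ and note that $\Vert g\Vert_1=\Vert a\Vert_1+\Vert b\Vert_1$.

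\begin{defn}[Identifiable MRFs of bounded width \cite{km,zyr}]\label{def:mrf}
Let $G$ be a graph on $[n]$, and let $p$ be a polynomial whose monomials are cliques of $G$ of size at most $r$. The distribution $\mathbb P[Z=z]\propto e^{p(z)}$ is an $r$-wise MRF with graph $G$. It is $\eta$-identifiable if each edge of $G$ lies in a monomial of $p$ and $|\widehat p(J)|\ge\eta$ for each maximal monomial $J$. It has width at most $\lambda$ if $\Vert\partial_up\Vert_1\le\lambda$ for all $u$.
\end{defn}

We fix such an MRF, with $r,\lambda,\eta$ known. The conditions remain true if $\lambda$ is increased or $\eta$ is decreased, so we assume $\eta\le1\le\lambda$. The cost of this normalization is accounted for in Theorem \ref{thm:main}.

Call $f_u=\partial_up$ the local field at $u$. Given the other coordinates $Z_{-u}$, the two values $Z_u=\pm1$ have weights proportional to $e^{\pm f_u(Z)}$. Hence
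\begin{equation}\label{eq:cond}
\mathbb E[Z_u\mid Z_{-u}]=\tanh f_u(Z).
\end{equation}
We have $|f_u|\le\lambda$, and
\begin{equation}\label{eq:tanh}
\tanh'x=1-\tanh^2x=\cosh^{-2}x\in[e^{-2\lambda},1]\qquad\text{for }|x|\le\lambda.
\end{equation}

For a failure probability $\rho\in(0,1/2)$, define an accuracy, a number of rounds and a number of samples by
\begin{equation}\label{eq:param}
\epsilon=\frac{\eta^2e^{-2\lambda r}}{r+64},\qquad
K=\left\lceil\frac{6\lambda^2}{\epsilon^2}\right\rceil,\qquad
m=\left\lceil\frac{32\lambda^4}{\epsilon^2}\ln\frac{4n^{2r+1}}{\rho}\right\rceil.
\end{equation}
Given independent samples $Z^{(1)},\dots,Z^{(m)}$, write
\[
\avg g=\frac1m\sum_{i=1}^m g(Z^{(i)}),\qquad \emp g=\avg{g^2}^{1/2}.
\]
The notation $\widetilde{\mathcal O}$ hides factors polynomial in $r$, $\log n$ and $\log m$. Logarithms in asymptotic bounds are read as at least $1$.

\section{Classical MRF structure learning by the Frank--Wolfe algorithm}\label{sec:classical}

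\subsection{Good samples and derivatives}

We need only one property of the samples.

\begin{defn}[Good samples]
The samples are good if
\begin{equation}\label{eq:good}
\left|\avg{(z_u-\tanh f_u)\,h}\right|\le\epsilon
\end{equation}
for every $u\in[n]$ and every polynomial $h$ free of $z_u$ with $\deg h\le2r$ and $\Vert h\Vert_1\le2\lambda^2$.
\end{defn}

\begin{lemma}\label{lem:good}
The samples are good with probability at least $1-\rho/2$.
\end{lemma}

\begin{proof}
There are at most $n^{2r+1}$ pairs $(u,I)$ with $u\notin I$ and $|I|\le2r$. For each, the variable $(Z_u-\tanh f_u(Z))Z_I$ lies in $[-2,2]$ and has mean zero by Eq.~(\ref{eq:cond}). By Hoeffding's inequality, its sample average exceeds $\epsilon/(2\lambda^2)$ in absolute value with probability at most $2e^{-m\epsilon^2/(32\lambda^4)}\le\rho/(2n^{2r+1})$. If this happens for no pair, Eq.~(\ref{eq:good}) follows by linearity in $h$.
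\end{proof}

On good samples, a small polynomial has small derivatives.

\begin{lemma}\label{lem:derivative}
Suppose the samples are good. If $\deg g\le r$ and $\Vert g\Vert_1\le2\lambda$, then for every $v\in[n]$,
\[
\avg{(\partial_vg)^2}\le e^{2\lambda}\left(\avg{g^2}+\epsilon\right).
\]
\end{lemma}

\begin{proof}
Write $g=a+z_vb$ with $b=\partial_vg$, so that $g^2=a^2+b^2+2abz_v$. The polynomial $2ab$ is free of $z_v$, has degree at most $2r$, and satisfies $\Vert2ab\Vert_1\le\frac12(\Vert a\Vert_1+\Vert b\Vert_1)^2\le2\lambda^2$. By Eq.~(\ref{eq:good}), replacing $z_v$ by $t=\tanh f_v$ in the cross term changes the average by at most $\epsilon$. With Eq.~(\ref{eq:tanh}), this gives
\[
\avg{g^2}+\epsilon\ge\avg{a^2+b^2+2abt}=\avg{(a+tb)^2+(1-t^2)b^2}\ge e^{-2\lambda}\avg{b^2}.\qedhere
\]
\end{proof}

\subsection{Local field approximation by the Frank--Wolfe algorithm}

Fix a vertex $u$ and let
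\[
\mathcal A_u=\{\pm\lambda z_I:\ I\subseteq[n]\setminus\{u\},\ |I|\le r-1\}.
\]
The convex hull of $\mathcal A_u$ consists of the polynomials free of $z_u$ with degree at most $r-1$ and $1$-norm at most $\lambda$. It contains $0$ and $f_u$. For $q$ and $s$ in this hull, define the gain
\[
\Delta(q,s)=\avg{(z_u-\tanh q)(s-q)}.
\]

Algorithm \ref{alg} uses a subroutine $\textsc{Find}(q)$, which returns either some $s\in\mathcal A_u$ with $\Delta(q,s)\ge\epsilon$ or the answer ``none''. We say that a call \emph{fails} if it answers ``none'' although some $s\in\mathcal A_u$ has $\Delta(q,s)>2\epsilon$. The gap between the two thresholds leaves room for rounding.

\begin{figure}[htbp]
\begin{algorithm}[H]
\caption{MRF structure learning via Frank--Wolfe}\label{alg}
\begin{algorithmic}[1]
\Require $m$ samples, a vertex $u$, and the parameters $r,\lambda,\epsilon$.
\State $q\gets0$, \quad $\gamma\gets\epsilon/(4\lambda^2)$, \quad $\theta\gets2e^{2\lambda}\sqrt\epsilon$.
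\While{$\textsc{Find}(q)$ returns some $s\in\mathcal A_u$}
\State $q\gets q+\gamma(s-q)$.
\EndWhile
\Ensure The set of $v$ such that $z_v$ occurs in $q$ and $\emp{\partial_vq}>2\theta$.
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{lemma}\label{lem:fit}
Algorithm \ref{alg} always makes at most $K$ calls to \textsc{Find}. If the samples are good and no call fails, the final $q$ satisfies $\avg{(f_u-q)^2}\le3e^{2\lambda}\epsilon$.
\end{lemma}

\begin{proof}
Since $\gamma\le1$, the polynomial $q$ stays in the convex hull of $\mathcal A_u$. The logistic loss $L(q)=\avg{\ln(2\cosh q)-z_uq}$ is nonnegative, and $L(0)=\ln2$. The function $\ln(2\cosh x)$ has derivative $\tanh x$ and second derivative at most $1$. As $|s-q|\le2\lambda$, Taylor's theorem shows that each update satisfies
\[
L(q+\gamma(s-q))\le L(q)-\gamma\Delta(q,s)+2\lambda^2\gamma^2\le L(q)-\frac{\epsilon^2}{8\lambda^2}.
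\]
So there are at most $(8\ln2)\lambda^2/\epsilon^2<K$ updates, and at most $K$ calls.

If the last call does not fail, then $\Delta(q,s)\le2\epsilon$ for all $s\in\mathcal A_u$. The gain is affine in $s$, so $\Delta(q,f_u)\le2\epsilon$ too. Use Eq.~(\ref{eq:tanh}), and then Eq.~(\ref{eq:good}) with $h=f_u-q$, whose $1$-norm is at most $2\lambda\le2\lambda^2$:
\begin{align*}
e^{-2\lambda}\avg{(f_u-q)^2}&\le\avg{(\tanh f_u-\tanh q)(f_u-q)}\\
&=\Delta(q,f_u)-\avg{(z_u-\tanh f_u)(f_u-q)}\le3\epsilon.\qedhere
\end{align*}
\end{proof}

\subsection{Main result on the recovery of neighborhoods}

\begin{theorem}\label{thm:correct}
If the samples are good and no call to \textsc{Find} fails, Algorithm \ref{alg} outputs exactly the neighbors of $u$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:derivative} to $f_u-q$ and use Lemma \ref{lem:fit}. For every $v$,
\begin{equation}\label{eq:close}
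\emp{\partial_vf_u-\partial_vq}^2\le e^{2\lambda}(3e^{2\lambda}+1)\epsilon\le\theta^2.
\end{equation}
If $v$ is not a neighbor of $u$, then $\partial_vf_u=0$. Hence $\emp{\partial_vq}\le\theta$ and $v$ is not output.

If $v$ is a neighbor, some maximal monomial $J$ of $p$ contains $u$ and $v$. Differentiate $\partial_vf_u$ in the other $k\le r-2$ variables of $J$. By maximality, the result is the constant $\widehat p(J)$. Differentiation increases neither the degree nor the $1$-norm, so $k$ applications of Lemma \ref{lem:derivative} give
\[
\eta^2\le\widehat p(J)^2\le e^{2\lambda k}\left(\emp{\partial_vf_u}^2+k\epsilon\right).
\]
By the choice of $\epsilon$,
\[
\emp{\partial_vf_u}^2\ge e^{-2\lambda(r-2)}\eta^2-r\epsilon=(r+64)e^{4\lambda}\epsilon-r\epsilon\ge16\theta^2.
\]
Equation (\ref{eq:close}) and the triangle inequality give $\emp{\partial_vq}\ge3\theta$. In particular $z_v$ occurs in $q$, and $v$ is output.
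\end{proof}

\section{Quantum MRF structure learning algorithm}\label{sec:quantum}

\subsection{Quantum data input and search for a monomial}

We use the input model of Ref.~\cite{zyr}. Run time counts queries, elementary gates and classical operations.

\begin{defn}[Quantum access to samples]
For each $i\in[m]$ we may apply a unitary $\ket j\ket0\mapsto\ket j|Z^{(i)}_j\rangle$, $j\in[n]$, and its inverse. One qubit holds the sign $Z^{(i)}_j$.
\end{defn}

\begin{lemma}\label{lem:find}
Let $\delta\in(0,1/2)$. Given the $m$ numbers $q(Z^{(i)})$, a call $\textsc{Find}(q)$ can be carried out in time $\widetilde{\mathcal O}(m\sqrt{n^{r-1}}\log(1/\delta))$ so that it fails with probability at most $\delta$.
\end{lemma}

\begin{proof}
Let the label $(\pm,j_1,\dots,j_{r-1})$, with $j_k\in[n]$, stand for $s=\pm\lambda\prod_{k:\,j_k\ne u}z_{j_k}$. Each of these $2n^{r-1}$ labels stands for an element of $\mathcal A_u$, and every element has at least one label. Compute classically $w_i=Z^{(i)}_u-\tanh q(Z^{(i)})$ and $c=\avg{(z_u-\tanh q)q}$. Then
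\[
\Delta(q,s)=\frac1m\sum_{i=1}^m w_i\,s(Z^{(i)})-c.
\]
A reversible circuit with these constants built in evaluates this expression from the label. For $i=1,\dots,m$ in turn, it finds the sign of $s(Z^{(i)})$ with $\Ord r$ queries and adds $\pm\lambda w_i/m$ to a register. Since $\lambda,1/\epsilon\le m$, arithmetic with $\Ord{\log m}$ bits keeps the total error below $\epsilon/2$. The circuit marks the label if the computed gain is at least $3\epsilon/2$, and then uncomputes its workspace.

This is a deterministic test of cost $\tOrd m$. Every marked label has gain at least $\epsilon$, and every label with gain above $2\epsilon$ is marked. Quantum search (Lemma \ref{lem:search}) over the labels finishes the proof.
\end{proof}

\subsection{Main result for quantum MRF structure learning}

\begin{theorem}[Quantum MRF structure learning]\label{thm:main}
Let $\lambda,\eta>0$ and $\rho\in(0,1/2)$. There are $T$ and $M$ as in Eq.~(\ref{eq:TM}) for which the following holds. Given quantum access to $T$ independent samples of an $\eta$-identifiable $r$-wise MRF on $\{-1,1\}^n$ of width at most $\lambda$, its graph can be recovered with probability at least $1-\rho$ in time
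\begin{equation}\label{eq:new}
\tOrd{TM\sqrt{n^{r+1}}\log(1/\rho)}.
\end{equation}
In particular, if the graph has degree at most $d$, the run time is within the bound (\ref{eq:old}).
\end{theorem}

\begin{proof}
First let $\eta\le1\le\lambda$. Run Algorithm \ref{alg} for every vertex on the same $m$ samples, using Lemma \ref{lem:find} with $\delta=\rho/(2nK)$. There are at most $nK$ calls. By Lemma \ref{lem:good} and a union bound, with probability at least $1-\rho$ the samples are good and no call fails. Theorem \ref{thm:correct} then shows that every neighborhood is recovered.

Outside the calls, we maintain the fewer than $K$ terms of $q$ and the $m$ values $q(Z^{(i)})$. As $K\le m$, this costs $\tOrd m$ per update. Each term of $q$ contributes to at most $r-1$ derivatives, so the output step costs $\tOrd{Km}$ per vertex. Rounding errors grow at most additively under the convex updates, and the output test has margin $\theta$, so $\Ord{\log m}$ bits suffice throughout. The calls dominate, and the total time is
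\begin{equation}\label{eq:explicit}
\tOrd{Km\sqrt{n^{r+1}}\log(1/\rho)}.
\end{equation}
By Eq.~(\ref{eq:param}),
\[
K=\Ord{\lambda^2r^2e^{4\lambda r}/\eta^4},\qquad m=\Ord{\lambda^4r^3e^{4\lambda r}\log(n/\rho)/\eta^4}.
\]
We can therefore choose $T\ge m$ and $M\ge K$ in Eq.~(\ref{eq:TM}), which gives Eq.~(\ref{eq:new}).

For general parameters we may assume $\eta\le\lambda$, since otherwise the graph has no edges. Run the algorithm with $\lambda'=\max\{\lambda,1\}$ and $\eta'=\min\{\eta,1\}$. We have $\lambda'\le\lambda+1$, $1/\eta'\le\lambda'/\eta$ and $\log(n/\rho)\le\log(nr/\rho\eta)+\log\lambda'$. The changes are thus absorbed by the factor $e^{\Ord r}e^{\Ord{\lambda r}}$. Finally, $T\ge m\ge(\lambda')^2\ge\eta^2$, so the bound (\ref{eq:new}) is at most the bound (\ref{eq:old}).
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

The main theorem of Ref.~\cite{zyr} follows from one concentration bound, one completed square, one descent inequality and quantum search. The degree assumption and both terms involving $\mu$ disappear, and the remaining term of Eq.~(\ref{eq:old}) shrinks by a factor $T/\eta^2$. For example, for fixed $r,\lambda,\eta$ and graphs of degree $\Theta(n)$, the bound (\ref{eq:old}) is of order $n^r$, while the bound (\ref{eq:new}) stays of order $n^{(r+1)/2}$, up to logarithms. No quantum RAM is used beyond whatever implements the sample oracles.

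Reference \cite{zyr} also contains a set membership routine and a classical algorithm that prepares for the quantum one. Our proof uses neither, and we do not reprove them. With exhaustive search in place of Lemma \ref{lem:find}, Algorithm \ref{alg} recovers the graph classically in time $\tOrd{Kmn^r}$. This has the same dependence on $n$ as the Sparsitron, up to logarithms, but carries the extra factor $K$.

\begin{thebibliography}{99}

\bibitem{grover} L. K. Grover, \emph{Quantum mechanics helps in searching for a needle in a haystack}, Phys. Rev. Lett. \textbf{79}, 325 (1997).

\bibitem{bbht} M. Boyer, G. Brassard, P. H{\o}yer, and A. Tapp, \emph{Tight bounds on quantum searching}, Fortschr. Phys. \textbf{46}, 493 (1998).

\bibitem{fw} M. Frank and P. Wolfe, \emph{An algorithm for quadratic programming}, Naval Res. Logist. Quart. \textbf{3}, 95 (1956).

\bibitem{jaggi} M. Jaggi, \emph{Revisiting Frank--Wolfe: projection-free sparse convex optimization}, ICML (2013).

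\bibitem{cdw} Y. Chen and R. de Wolf, \emph{Quantum algorithms and lower bounds for linear regression with norm constraints}, ICALP (2023), arXiv:2110.13086.

\bibitem{km} A. Klivans and R. Meka, \emph{Learning graphical models using multiplicative weights}, FOCS (2017), arXiv:1706.06274.

\bibitem{hkm} L. Hamilton, F. Koehler, and A. Moitra, \emph{Information theoretic properties of Markov random fields, and their algorithmic applications}, NeurIPS (2017), arXiv:1705.11107.

\bibitem{rwl} P. Ravikumar, M. J. Wainwright, and J. D. Lafferty, \emph{High-dimensional Ising model selection using $\ell_1$-regularized logistic regression}, Ann. Statist. \textbf{38}, 1287 (2010).

\bibitem{wsd} S. Wu, S. Sanghavi, and A. G. Dimakis, \emph{Sparse logistic regression learns all discrete pairwise graphical models}, NeurIPS (2019), arXiv:1810.11905.

\bibitem{zkkw} H. Zhang, G. Kamath, J. Kulkarni, and Z. S. Wu, \emph{Privately learning Markov random fields}, ICML (2020), arXiv:2002.09463.

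\bibitem{qsparsitron} P. Rebentrost, Y. Hamoudi, M. Ray, X. Wang, S. Yang, and M. Santha, \emph{Quantum algorithms for hedging and the learning of Ising models}, Phys. Rev. A \textbf{103}, 012418 (2021), arXiv:2002.06003.

\bibitem{zyr} L. Zhao, S. Yang, and P. Rebentrost, \emph{Quantum algorithm for structure learning of Markov random fields}, arXiv preprint (September 2021).

\bibitem{zwl} L. Zhao, L.-C. Wan, and M.-X. Luo, \emph{Quantum algorithm for Markov random fields structure learning by information theoretic properties}, arXiv preprint (2022).

\bibitem{gmm} J. Gaitonde, A. Moitra, and E. Mossel, \emph{Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics}, arXiv:2409.05284.

\bibitem{jlmv} A. Jayakumar, A. Y. Lokhov, S. Misra, and M. Vuffray, \emph{Discrete distributions are learnable from metastable samples}, arXiv:2410.13800.

\bibitem{hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

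\end{thebibliography}

\appendix

\section{Concentration and quantum search}

\begin{lemma}[Hoeffding's inequality \cite{hoeffding}]
If $X_1,\dots,X_m$ are independent, have mean zero and take values in $[-2,2]$, then for every $t>0$,
\[
\mathbb P\left[\,\left|\frac1m\sum_{i=1}^mX_i\right|>t\right]\le2e^{-mt^2/8}.
\]
\end{lemma}

\begin{lemma}[Quantum search \cite{grover,bbht}]\label{lem:search}
Suppose a reversible circuit of cost $C$ marks an unknown number of $N$ labels, and let $\delta\in(0,1/2)$. There is a quantum algorithm of cost $\mathcal O((C+\log N)\sqrt N\log(1/\delta))$ that returns either a marked label or ``none''. If a marked label exists, it returns ``none'' with probability at most $\delta$.
\end{lemma}

This is the algorithm of Ref.~\cite{bbht} for an unknown number of solutions, stopped after $\mathcal O(\sqrt N)$ iterations and repeated $\Ord{\log(1/\delta)}$ times. Each candidate is checked with the circuit before it is returned.

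\end{document}
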